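# Mixing Predictions for Smoothed Online Convex Optimization in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider smoothed online convex optimization in an arbitrary normed space, where each of $k$ untrusted predictors recommends an action at every step. The benchmark is the best sequence of linear combinations of the recommendations, with weights that may change freely over time. Equivalently, the task is to chase convex functions supported on moving $k$-dimensional subspaces. A competitive ratio independent of the ambient dimension was known for the Euclidean norm, by an argument that relies on its symmetry. We give a deterministic algorithm, Checkpointed Steiner Chasing (CSC), that is $O(k^{9/2})$-competitive in every normed space. The guarantee has no additive term and does not depend on the dimension, the horizon, or the hitting costs. For a known horizon $T$, a variant is $O(k\log^3(2T))$-competitive, which is optimal up to the logarithmic factor when $T\ge k$. Known lower bounds force any horizon-free ratio to be $\Omega(k^2)$, so the optimal ratio is $k^{\Theta(1)}$.

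## 1 Introduction

In *Smoothed Online Convex Optimization (SOCO)*, also called convex function chasing, an agent repeatedly observes a convex hitting cost and picks an action. It pays the hitting cost plus the distance it has moved. The model describes tasks such as capacity provisioning in data centers [1]. Its worst case is now well understood: in a $d$-dimensional normed space the optimal competitive ratio is $\Theta(d)$ [2, 3, 4]. Guarantees against the offline optimum therefore degrade as the action space grows.

Machine learning (ML) predictions offer a way around this barrier [5, 6, 7, 8]. Given $k$ predictors, Antoniadis et al. [9] obtain a ratio of $O(k^2)$ against the best policy that switches among them. Such a benchmark misses a main reason for using an ensemble, namely that errors cancel. If the hitting cost is always $|x|$ and two predictors always recommend $-1$ and $1$, every switching policy pays at least $T$, while their average pays nothing.

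Competing with time-varying *linear combinations* of the predictions amounts to chasing convex functions on moving $k$-dimensional subspaces. Argue, Gupta and Guruganesh [10] achieve a ratio of $O(k)$ in Euclidean space by using isometries to move every request into one fixed low-dimensional space. Other norms lack these isometries. They include $\ell_1$, which counts servers turned on or off, and the transport norm, which measures migration of load. For a general norm, the best bounds we know of are $d+1$ [2] and $O(k\sqrt d)$, the latter by comparison with a Euclidean norm. This leaves the following question.

*Is there a competitive ratio for all norms that depends on $k$ alone, and can it be polynomial?*

A positive answer must cover two problems that have so far needed different tools. With a fixed subspace, the problem includes convex body chasing. With a transport norm, it includes randomized layered graph traversal [11, 12, 13].

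**Contributions.** We answer both parts of the question affirmatively (Theorem 4.1).

| Benchmark | Switching cost | Competitive ratio |
|---|---|---|
| Switching policies | Any metric | $\Theta(k^2)$, randomized [9] |
| Linear combinations | Euclidean norm | $\Theta(k)$ [10, 4] |
| Linear combinations | Any norm on $\mathbb R^d$ | $O(\min\{d,k\sqrt d\})$ [2, 10] |
| Linear combinations | Any norm, any dimension | $O(\min\{k^{9/2},k\log^3(2T)\})$, **this paper** |

The algorithm has two new components. The first is a Steiner point for subspaces arranged in a shallow tree. It is built from random Hahn–Banach extensions, whose losses add up along the tree instead of multiplying. The second turns any sequence of subspaces into a walk on a shallow tree. It does so by inserting lower-dimensional *checkpoints* that every comparator can visit cheaply in expectation.

As consequences, we obtain a cost bound in terms of the distance from the optimal actions to the span of the predictions. We also obtain dimension-free ratios for low-dimensional chasing and for mixing randomized predictors in metrical task systems.

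## 2 Related Work

Convex body chasing was introduced by Friedman and Linial [14]. Steiner points were first used for nested requests [15] and then for general ones [2, 3], and a matching linear lower bound was found recently [4]. Dimension-free ratios are available when the hitting costs satisfy growth or conditioning assumptions [16, 10, 17], and we make no such assumption. Low-dimensional requests in Euclidean space are treated in [14, 18, 10]. In Banach spaces, Shvartsman [19] constructs a selector whose Lipschitz constant depends only on the dimension of the sets. That result bounds movement by the Hausdorff distance between requests, which can be far larger than the offline cost.

ML-augmented algorithms for SOCO mostly combine one predictor with one trusted algorithm [5, 6, 7, 8]. With several predictors, one can compete with the best of them [20] or with the best switching policy [9]. Dynamic benchmarks, including weighted combinations, have also been studied for online covering [21, 22].

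Our analysis uses the potential and the perturbed minimizers of Sellke's functional Steiner point [2], with a different law for the perturbation. Working on a tree of bounded depth, with parameters that vary by depth, follows the general plan of [12] for finite request sets. Our grouping of time by dimension resembles factorization forests [23], and our digit tree is a base-$b$ Fenwick tree [24].

## 3 Model and Preliminaries

Let $(X,\|\cdot\|)$ be a real normed space of any dimension. The agent starts at $x_0=0$. At time $t=1,\dots,T$, it receives a hitting cost $f_t:X\to[0,\infty]$ and predictions $\tilde x_t^1,\dots,\tilde x_t^k\in X$. It then selects $x_t$. Its total cost is

$$\mathrm{cost}(x_{1:T})=\sum_{t=1}^T \big(f_t(x_t)+\|x_t-x_{t-1}\|\big).$$

Write $E_t=\mathrm{span}\{\tilde x_t^1,\dots,\tilde x_t^k\}$.

**Assumption 1.** Each $f_t$ is convex, lower semicontinuous, and finite at some point of $E_t$.

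Our algorithm uses the predictions only through $E_t$, and we may assume that $\dim E_t=k$. Indeed, if $\dim X<k$, we replace $k$ by $\dim X$. If $\dim E_t<k$, we enlarge $E_t$ and set $f_t=\infty$ outside the original span.

### 3.1 Moving Subspaces

A linear functional on a subspace $S$ is measured in the dual norm of $S$.

**Definition 1 (Gap).** For finite-dimensional subspaces $S',S\subseteq X$, let

$$\theta(S',S)=\max\{\mathrm{dist}(y,S):y\in S',\ \|y\|\le1\}\in[0,1].$$

We need two facts. First, the Kadec–Snobar theorem [25] states that an $n$-dimensional subspace $S$ is the range of a linear projection $P$ on $X$ with $\|P\|\le\sqrt n$. Since $I-P$ vanishes on $S$, for $n\le k$ we get

$$\|y-Py\|\le 2\sqrt k\,\theta(S',S)\,\|y\|\qquad(y\in S').\tag{1}$$

Second, if $\theta=\theta(S',S)>0$, there is a hyperplane $H(S',S)$ of $S'$ with

$$\mathrm{dist}\big(y,H(S',S)\big)\le \mathrm{dist}(y,S)/\theta\qquad(y\in S').\tag{2}$$

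To see this, take a unit vector $w\in S'$ attaining the gap. Hahn–Banach gives a norm-one functional $\varphi$ that vanishes on $S$ and has $\varphi(w)=\theta$. Set $H(S',S)=S'\cap\ker\varphi$. This hyperplane contains $y-\varphi(y)w/\theta$, and $|\varphi(y)|\le\mathrm{dist}(y,S)$.

We choose $P$ and $H$ by any fixed rule.

### 3.2 Performance Metrics

**Definition 2 (Linear benchmark).** Let

$$\mathrm{LIN}=\inf\{\mathrm{cost}(y_{1:T}):y_0=0,\ y_t\in E_t\text{ for all }t\}.$$

An algorithm is $C$-competitive against LIN if its cost is at most $C\cdot\mathrm{LIN}$ on every instance.

LIN is at most the cost of any switching policy and of any time-varying weighted average of the predictions. It equals the unrestricted offline optimum OPT whenever each $f_t$ is infinite outside $E_t$.

## 4 CSC: The Design and Analysis

### 4.1 Checkpointed Steiner Chasing

In a fixed space, the functional Steiner point perturbs the work function by a random linear functional and plays the expected minimizer. It is tempting to do this separately in each $E_t$. However, the analysis telescopes only when consecutive perturbations are restrictions of one bounded functional. Extending each perturbation to the next subspace meets this requirement, but every extension loses something, and there can be arbitrarily many of them.

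CSC limits the number of successive extensions by routing a virtual agent through a shallow tree.

**Definition 3 (Shallow tree).** Consider a rooted tree whose nodes $v$ carry subspaces $S_v$ of dimension at most $k$, with $\{0\}$ at the root. Each edge $e=(u,v)$, with $u$ the parent, is either a *jump* or a *slide*. A slide requires $\dim S_u=\dim S_v$. For an integer $D\ge1$, the tree is *$D$-shallow* if every path from the root has at most $D$ jumps and its slides satisfy

$$\sum\theta(S_v,S_u)\le \frac1{4\sqrt k}.$$

We give jumps weight $\omega_e=1$ and slides weight $\omega_e=\sqrt k$.

**Random functionals.** Each node of a $D$-shallow tree receives a radius $r_v$ and a random functional $g_v\in S_v^*$. At the root these are $1/9$ and $0$. For an edge $e=(u,v)$, we extend $g_u$ to a functional $G_e$ on $S_u+S_v$ and let $g_v=G_e|_{S_v}$.

- For a jump, set $r_v=(1+1/D)r_u$. Draw $G_e$ uniformly from $\mathcal F_e(g_u)$, where
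$$\mathcal F_e(g)=\{G\in(S_u+S_v)^*:G|_{S_u}=g,\ \|G\|\le r_v\}.$$
- For a slide, let $P_e$ be the projection onto $S_u$ from (1), and put $\eta_e=2\sqrt k\,\theta(S_v,S_u)$. Set $r_v=(1+\eta_e)r_u$ and $G_e=g_u\circ P_e$.

**Chasing along a walk.** Let $u_0,u_1,\dots,u_M$ be a walk from the root. Step $m$ crosses an edge of weight $\omega_m$ and carries a hitting cost $c_m:S_{u_m}\to[0,\infty]$ that is convex, lower semicontinuous and not identically infinite. Define work functions by $W_0(0)=0$ and

$$W_m(y)=c_m(y)+\min_{y'\in S_{u_{m-1}}}\big\{W_{m-1}(y')+\omega_m\|y-y'\|\big\},\qquad y\in S_{u_m}.$$

The virtual agent moves to

$$z_m=\mathbb E[\xi_m],\qquad \xi_m=\arg\min_{y\in S_{u_m}}\{W_m(y)-g_{u_m}(y)\}.\tag{3}$$

The minimizer is almost surely unique, as shown in the appendix. This rule depends only on the walk so far.

**Checkpoints.** It remains to construct the tree. Its non-root nodes are *checkpoints* at levels $0,\dots,k$. A level-$j$ checkpoint $v$ has a $j$-dimensional subspace $S_v$ and a creation time $\tau(v)$. The root has time $0$. At time $t$, we create a level-$k$ checkpoint with subspace $E_t$.

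The checkpoints of each level are divided into consecutive *batches*. Suppose the open batch at level $j$ has subspaces $S_1,\dots,S_n$. Put

$$\theta_i=\theta(S_i,S_{i-1}),\qquad \Theta_i=\theta_2+\dots+\theta_i,\qquad\Theta_1=0.$$

The batch closes as soon as $\Theta_n\ge6$. We then draw $i\in\{2,\dots,n\}$ with probability $\theta_i/\Theta_n$ and create a level-$(j-1)$ checkpoint with subspace $H(S_i,S_{i-1})$. This may in turn close a batch at level $j-1$. At level $0$ all gaps vanish, so its batch never closes.

**Edges.** The *anchor* of the first batch of a level is the root. The anchor of any later batch is the checkpoint created when the preceding batch of that level closed. Let

$$\sigma=\frac1{4k^{3/2}},\qquad b=\lceil4\sqrt k\rceil.$$

The $i$-th checkpoint of a batch is a *leader* if $i=1$ or $\lfloor\Theta_i/\sigma\rfloor>\lfloor\Theta_{i-1}/\sigma\rfloor$. For $n\ge1$, let $\mathrm{par}_b(n)$ be $n$ with its lowest nonzero base-$b$ digit set to zero.

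- A non-leader is attached by a slide to its predecessor in the batch.
- The leaders of a batch are numbered $1,2,\dots$, and its anchor is numbered $0$. Leader $n$ is attached by a jump to the node numbered $\mathrm{par}_b(n)$.

> **Algorithm 1: Online Optimization with CSC**
>
> Start the walk at the root and set $D=4k$. For $t=1,2,\dots$:
>
> 1. Receive $f_t$ and the predictions, and form $E_t$.
> 2. Create the level-$k$ checkpoint, close batches as required, and attach the new checkpoints.
> 3. Extend the walk along the tree path to the new level-$k$ checkpoint. Its last step has hitting cost $f_t$, and the other new steps have hitting cost zero.
> 4. Compute $z_m$ by (3) for that last step. Play $x_t=\mathbb E[z_m]$, averaging over the batch draws.

Line 4 averages over the finitely many possible outcomes of the draws made so far. CSC is therefore a deterministic online algorithm.

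If $T$ is known, we can instead use a tree with nodes $0,\dots,T$. Node $t\ge1$ carries $E_t$ and is attached by a jump to $\mathrm{par}_2(t)$. The walk goes to node $t$ at time $t$, and $D=\lfloor\log_2T\rfloor+1$. We call this variant CSC-T.

### 4.2 Analysis

**Theorem 4.1 (Cost bound).** *There is an absolute constant $C$ such that, in every normed space and on every instance satisfying Assumption 1,*

$$\mathrm{cost}(\mathrm{CSC})\le Ck^{9/2}\,\mathrm{LIN},\qquad \mathrm{cost}(\text{CSC-T})\le Ck\log^3(2T)\,\mathrm{LIN}.$$

The proof, given in the appendix, has two parts. The first shows that rule (3) is $O(kD^2)$-competitive against the weighted optimum of any walk on a $D$-shallow tree. The extra radius at a jump keeps the volume of $\mathcal F_e(g)$ from changing quickly with $g$. As a result, each jump adds only $O(kD)$ to the ratio.

The second part shows that the detours and weights increase the comparator's expected cost by a factor of $O(k^{3/2})$. When a subspace turns, a path inside it must either move or stay near the hyperplane in (2). A batch closes only after a substantial amount of turning, so the sampled hyperplane is close in expectation to every short path. Moreover, the error inherited from the level above is halved, which prevents it from compounding over the $k$ levels.

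Known hard instances show that polynomial dependence on $k$ is necessary.

**Proposition 4.2 (Lower bounds).** *The following hold even for randomized algorithms.*

1. *In $\ell_\infty^k$, the competitive ratio against LIN is at least $k$ for every $T\ge k$.*
2. *For every $k$, there is a normed space in which any horizon-free competitive ratio against LIN is $\Omega(k^2)$.*

In particular, the Euclidean ratio $O(k)$ cannot extend to all norms.

**Prediction error.** The optimal actions need not lie exactly in the predicted subspaces. The filtering step of [5] converts Theorem 4.1 into a bound that degrades with their distance from those subspaces.

**Corollary 4.3.** *There is a deterministic online algorithm such that, for every sequence $x^*_{1:T}$ in $X$,*

$$\mathrm{cost}(x_{1:T})\le O(k^{9/2})\Big(\mathrm{cost}(x^*_{1:T})+\sum_{t=1}^T\mathrm{dist}(x_t^*,E_t)\Big).$$

The error term can vanish even when every individual prediction is far from $x_t^*$.

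**Other chasing problems.** Two special cases are worth stating separately.

**Corollary 4.4.**

1. *In every normed space, chasing closed convex sets or functions supported on affine subspaces of dimension at most $k$ admits a ratio of $O(k^{9/2})$ against OPT.*
2. *In every finite metrical task system, suppose that $k$ predictors each recommend a distribution over states with finite expected task cost. A randomized algorithm is $O(k^{9/2})$-competitive against the best time-varying mixture of these distributions, whose movement is measured by earth mover's distance.*

## 5 Conclusion

We have shown that the best time-varying linear combination of $k$ predictors can be tracked within a factor polynomial in $k$, whatever the norm, dimension and horizon. The proof reorganizes the requests into a walk on a shallow tree and defines a Steiner point along that tree.

**Limitations and future work.** We do not determine the optimal horizon-free exponent, which lies between $2$ and $9/2$. Our constants are large, and we make no claim about running time, since CSC evaluates exact expectations. Sharper bounds for particular norms and an efficient implementation remain open.

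## Appendix A: Proofs of the Results in Section 4

### A.1 Chasing Along a Shallow Tree

Fix a $D$-shallow tree and a walk on it. Expectations in this subsection are over the random functionals.

Along every path from the root, $\sum\eta_e\le1/2$. For a slide $e=(u,v)$, (1) therefore shows that $P_e:S_v\to S_u$ is an isomorphism with

$$(1-\eta_e)\|y\|\le\|P_ey\|\le(1+\eta_e)\|y\|\qquad(y\in S_v).\tag{4}$$

For each edge, let $Q_e$ be the map on $S_u+S_v$ that equals the identity for a jump and $P_e$ for a slide. Then $\|Q_e\|\le\omega_e$, and $\|Q_ey\|\ge\|y\|/2$ for $y\in S_u\cup S_v$. Define the compact convex set

$$\mathcal K_e=\{G\in(S_u+S_v)^*:\|G\|\le\omega_e/2,\ \|G|_{S_u}\|\le1/2,\ \|G|_{S_v}\|\le1/2\}.$$

**Lemma A.1.** *For every node, $\|g_v\|\le r_v\le1/2$, and the law of $g_v$ is symmetric and absolutely continuous on $S_v^*$. For every edge, $G_e\in\mathcal K_e$.*

*Proof.* The radii satisfy $r_v\le\frac19(1+1/D)^D\exp(1/2)<1/2$. We argue by induction from the root, where absolute continuity is trivial in dimension zero.

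At a jump, $\|g_u\|<r_v$. By Hahn–Banach, $\mathcal F_e(g_u)$ has nonempty interior in the affine space of extensions of $g_u$. Thus the uniform draw is well defined and $G_e$ has a density. Restriction to $S_v$ is a surjective linear map, so $g_v$ has a density too. Symmetry follows from $\mathcal F_e(-g)=-\mathcal F_e(g)$.

At a slide, $g_v$ is an invertible linear image of $g_u$. Its norm is at most $r_v$ by (4), and $\|G_e\|\le\sqrt k\,r_u$. ∎

The next lemma controls the effect of pulling the perturbation toward a fixed functional. Write

$$\kappa(\varepsilon)=\frac{1+2D\varepsilon}{1-\varepsilon}.$$

**Lemma A.2.** *Let $e$ be an edge, let $\gamma\in X^*$ have $\|\gamma\|\le1/18$, and let $0<\varepsilon<1$. For every measurable $\Psi\ge0$,*

$$\mathbb E\,\Psi\big((1-\varepsilon)G_e+\varepsilon\,\gamma\circ Q_e\big)\le\kappa(\varepsilon)^{kD}\,\mathbb E\,\Psi(G_e).$$

*Proof.* Let $J_v$ count the jumps between the root and $v$. Let $\rho_v=\frac19\prod(1-\eta_{e'})$, with the product over the slides on that path. Then $1/18\le\rho_v\le1/9\le r_v$. We show by induction that

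$$\mathbb E\,\Psi\big((1-\varepsilon)g_v+\varepsilon\gamma\big)\le\kappa(\varepsilon)^{kJ_v}\,\mathbb E\,\Psi(g_v)\tag{5}$$

for every $\gamma\in S_v^*$ with $\|\gamma\|\le\rho_v$ and every measurable $\Psi\ge0$. This is trivial at the root. Consider an edge $e=(u,v)$.

**Case 1: $e$ is a slide.** By (4), the functional $\gamma'=\gamma\circ(P_e|_{S_v})^{-1}$ has norm at most $\rho_u$. On $S_v$ we have

$$(1-\varepsilon)g_v+\varepsilon\gamma=\big((1-\varepsilon)g_u+\varepsilon\gamma'\big)\circ P_e.$$

Hence (5) at $u$ implies (5) at $v$. The lemma for this edge also follows from (5) at $u$, applied to the function $g\mapsto\Psi(g\circ P_e)$.

**Case 2: $e$ is a jump.** Let $\Gamma\in(S_u+S_v)^*$ have norm at most $\rho_u=\rho_v$. The sets $\mathcal F(g)=\mathcal F_e(g)$ lie in parallel affine spaces of a common dimension $n\le k$. We measure them with the same Lebesgue measure, giving a point volume one if $n=0$.

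For $\|g\|\le r_u$, put $g'=(1-\varepsilon)g+\varepsilon\Gamma|_{S_u}$. Then $\|g'\|\le r_u$, and convexity gives

$$(1-\varepsilon)\mathcal F(g)+\varepsilon\Gamma\subseteq\mathcal F(g').\tag{6}$$

Next put $s=2D\varepsilon$ and $h=g+(g-g')/s$. Since $\|g-g'\|\le2\varepsilon r_u$, we have $\|h\|\le(1+1/D)r_u=r_v$. By Hahn–Banach, there is some $\hat h\in\mathcal F(h)$. The identity $g=(g'+sh)/(1+s)$ yields

$$\frac{\mathcal F(g')+s\hat h}{1+s}\subseteq\mathcal F(g),\qquad\text{so}\qquad\mathrm{vol}\,\mathcal F(g')\le(1+2D\varepsilon)^n\,\mathrm{vol}\,\mathcal F(g).\tag{7}$$

Let $\bar\Psi(g)$ be the average of $\Psi$ over $\mathcal F(g)$ when $\|g\|\le r_u$, and zero otherwise. By (6) and (7),

$$\mathbb E\big[\Psi((1-\varepsilon)G_e+\varepsilon\Gamma)\mid g_u=g\big]\le\frac{\mathrm{vol}\,\mathcal F(g')}{(1-\varepsilon)^n\,\mathrm{vol}\,\mathcal F(g)}\,\bar\Psi(g')\le\kappa(\varepsilon)^k\,\bar\Psi(g').$$

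Now apply (5) at $u$ to $\bar\Psi$. Since $\mathbb E\bar\Psi(g_u)=\mathbb E\Psi(G_e)$, we obtain

$$\mathbb E\,\Psi\big((1-\varepsilon)G_e+\varepsilon\Gamma\big)\le\kappa(\varepsilon)^{kJ_v}\,\mathbb E\,\Psi(G_e).$$

This proves the lemma for $e$. Taking $\Gamma$ to be a norm-preserving extension of a given $\gamma\in S_v^*$ also proves (5) at $v$. ∎

Let $W^*=\min W_M$ be the weighted offline optimum of the walk.

**Lemma A.3.** *The points defined by (3) satisfy*

$$\sum_{m=1}^M\big(c_m(z_m)+\|z_m-z_{m-1}\|\big)\le115\,kD^2\,W^*.$$

*Proof.* By induction, $W_m$ is convex, lower semicontinuous and somewhere finite, and $W_m(y)\ge\|y\|$. Consequently

$$\Phi_m(g)=\min_y\{W_m(y)-g(y)\}$$

is attained, finite and concave for $\|g\|<1$. It is Lipschitz on $\|g\|\le1/2$ and differentiable almost everywhere. At a point of differentiability, the minimizer is unique and equals $-\nabla\Phi_m(g)$. By Lemma A.1, $\xi_m$ is almost surely unique and bounded. Define

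$$\delta_m=\mathbb E\Phi_m(g_{u_m})-\mathbb E\Phi_{m-1}(g_{u_{m-1}}),\qquad a_m=\mathbb E\,g_{u_m}(\xi_m).$$

We have $\Phi_0=0$ and $a_0=0$. Evaluating at a minimizer of $W_M$ and using $\mathbb Eg_{u_M}=0$ gives

$$\sum_m\delta_m=\mathbb E\Phi_M(g_{u_M})\le W^*,\qquad a_M=\mathbb EW_M(\xi_M)-\mathbb E\Phi_M(g_{u_M})\ge0.\tag{8}$$

*Hitting cost.* Let $e$ be the edge crossed at step $m$, in either direction. For $G\in\mathcal K_e$, put

$$\Psi(G)=\Phi_m(G|_{S_{u_m}})-\Phi_{m-1}(G|_{S_{u_{m-1}}}),$$

and set $\Psi=0$ elsewhere. Then $\mathbb E\Psi(G_e)=\delta_m$.

For $G\in\mathcal K_e$, let $y$ attain $\Phi_m(G|_{S_{u_m}})$, and let $y'$ attain the minimum defining $W_m(y)$. Using $y'$ as a candidate for $\Phi_{m-1}$ gives

$$\Psi(G)\ge c_m(y)+\omega_e\|y-y'\|-G(y-y')\ge c_m(y)+\frac{\omega_e}2\,\mathrm{dist}(y,S_{u_{m-1}}).$$

In particular, $\Psi\ge0$. Taking $G=G_e$ and applying Jensen's inequality, we get

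$$c_m(z_m)+\frac{\omega_e}2\,\mathrm{dist}(z_m,S_{u_{m-1}})\le\delta_m.\tag{9}$$

*Switching cost.* If $\|\gamma\|\le1/18$, then $\gamma\circ Q_e\in\mathcal K_e$. The perturbed functional in Lemma A.2 therefore stays in $\mathcal K_e$, where $\Psi$ is Lipschitz. Subtract $\mathbb E\Psi(G_e)$ from both sides of that lemma, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. Dominated convergence gives

$$a_m-a_{m-1}-\gamma\big(Q_e(z_m-z_{m-1})\big)\le\beta\delta_m,\qquad\beta=kD(2D+1).$$

Maximizing over $\gamma$ yields

$$\|Q_e(z_m-z_{m-1})\|\le18(\beta\delta_m-a_m+a_{m-1}).\tag{10}$$

Let $w\in S_{u_{m-1}}$ be nearest to $z_m$. Since $w-z_{m-1}\in S_{u_{m-1}}$,

$$\begin{aligned}
\|z_m-z_{m-1}\|&\le\|z_m-w\|+2\|Q_e(w-z_{m-1})\|\\
&\le(1+2\omega_e)\|z_m-w\|+2\|Q_e(z_m-z_{m-1})\|\\
&\le6\delta_m+36(\beta\delta_m-a_m+a_{m-1}),
\end{aligned}$$

where the last line uses (9) and (10).

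Add $c_m(z_m)\le\delta_m$ and sum over $m$. By (8), the total is at most $(7+36\beta)W^*\le115kD^2W^*$. ∎

### A.2 The Checkpoint Tree

Throughout, a node counts as one of its own descendants.

**Lemma A.4.** *Let $b\ge2$ and $N<b^q$. In the tree on $\{0,\dots,N\}$ with parent map $\mathrm{par}_b$:*

1. *the depth is at most $q$, and each node has at most $q(b-1)$ children;*
2. *the descendants of each node form an interval;*
3. *for each integer $p$, at most $q(b-1)$ nodes $n$ satisfy $\mathrm{par}_b(n)\le p<n$.*

*Proof.* Write $n=\mathrm{par}_b(n)+ab^i$, where $0\le i<q$, $1\le a<b$, and $b^{i+1}$ divides $\mathrm{par}_b(n)$. The depth of $n$ is its number of nonzero digits. A child of a given node is determined by $(i,a)$. This proves part 1.

The descendants of $n\ge1$ are the nodes in $[n,n+b^i)$, which proves part 2.

In part 3, necessarily $\mathrm{par}_b(n)=b^{i+1}\lfloor p/b^{i+1}\rfloor$. Thus $n$ is again determined by $(i,a)$. ∎

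Every batch has $\Theta_n<7$, so it has at most $\lceil28k^{3/2}\rceil<b^3$ leaders. Lemma A.4 applies to them with $q=3$ and $q(b-1)\le12\sqrt k$.

**Lemma A.5.** *For every outcome of the draws, the checkpoint tree is $4k$-shallow, and the walk crosses each edge at most twice.*

*Proof.* Move toward the root from a checkpoint. The path first follows slides to a leader. Their gaps sum to less than $\sigma$, because $\lfloor\Theta_i/\sigma\rfloor$ is constant along them. At most three jumps then lead to the anchor, which is the root or lies one level lower. Level $0$ contributes one jump and no gap. Hence the path has at most $3k+1\le4k$ jumps, and its slide gaps sum to at most $k\sigma=1/(4\sqrt k)$.

Now fix a checkpoint $v$. Its descendants at its own level are consecutive. For a non-leader, they run from $v$ to just before the next leader or to the end of the batch. For a leader, the claim follows from Lemma A.4(2).

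Consecutive checkpoints at one level anchor consecutive batches at the next level. By induction, the descendants of $v$ at every higher level are also consecutive. In particular, its level-$k$ descendants correspond to an interval of times. The walk therefore enters the subtree of $v$ at most once and leaves it at most once. ∎

Fix the instance and a comparator with $y_0=0$ and $y_t\in E_t$. Put

$$L(s,t)=\sum_{s<i\le t}\|y_i-y_{i-1}\|,\qquad L=L(0,T).$$

For each node $v$, let $s_v\in S_v$ be nearest to $y_{\tau(v)}$, and let $d_v=\|s_v-y_{\tau(v)}\|$. This error is zero at the root and at level $k$. From now on, expectations are over the batch draws.

**Lemma A.6.** *For every level $j$, the quantity $\mathcal E_j=\mathbb E\sum_{v\text{ at level }j}d_v$ is at most $7L/3$.*

*Proof.* Let $j\ge1$ and condition on the entire sequence of level-$j$ checkpoints. This sequence is determined by the draws for batches above level $j$. The draws for level-$j$ batches therefore retain their stated probabilities.

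Consider a closed batch with times $t_i$, subspaces $S_i$, nearest points $s_i$ and errors $d_i$, for $1\le i\le n$. If $\theta_i>0$, then (2) gives

$$\begin{aligned}
\mathrm{dist}\big(y_{t_n},H(S_i,S_{i-1})\big)&\le L(t_1,t_n)+d_i+\frac{\|s_i-s_{i-1}\|}{\theta_i}\\
&\le L(t_1,t_n)+d_i+\frac{d_i+d_{i-1}+L(t_{i-1},t_i)}{\theta_i}.
\end{aligned}$$

Average with probabilities $\theta_i/\Theta_n$, using $\theta_i\le1$ and $\Theta_n\ge6$. The expected error of the new checkpoint is at most

$$\frac76L(t_1,t_n)+\frac12\sum_{i=1}^nd_i.$$

Different batches of a level occupy disjoint time intervals. Summing over them gives $\mathcal E_{j-1}\le\frac76L+\frac12\mathcal E_j$. Since $\mathcal E_k=0$, the claim follows. ∎

**Lemma A.7.** *The walk constructed by CSC satisfies $\mathbb EW^*\le174\,k^{3/2}\,\mathrm{cost}(y_{1:T})$.*

*Proof.* Serve the walk by choosing $s_v$ at every visit to $v$. The hitting costs sum to $\sum_tf_t(y_t)$. By Lemma A.5,

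$$W^*\le\sum_tf_t(y_t)+2\sum_{e=(u,v)}\omega_e\big(d_u+d_v+L(\tau(u),\tau(v))\big).\tag{11}$$

A checkpoint has one parent edge and at most one child attached by a slide. It has at most $12\sqrt k$ children attached by jumps in its own batch. It anchors at most one batch, where it has at most $12\sqrt k$ more. Its incident edges thus have total weight at most $26\sqrt k$. Applying Lemma A.6 to levels $0,\dots,k-1$ gives

$$\mathbb E\sum_e\omega_e(d_u+d_v)\le26\sqrt k\cdot\frac73kL.\tag{12}$$

For the remaining term, assign each edge to the level of its child. At a fixed level, the intervals $(\tau(\text{anchor}),\tau(\text{last checkpoint})]$ of different batches are disjoint. A given time belongs to $(\tau(u),\tau(v)]$ for at most one slide of that level. By Lemma A.4(3), it does so for at most $12\sqrt k$ jumps. There are $k+1\le2k$ levels, so

$$\sum_e\omega_eL(\tau(u),\tau(v))\le26k^{3/2}L.\tag{13}$$

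Substituting (12) and (13) into (11) proves the lemma. ∎

### A.3 Proof of Theorem 4.1 (Cost Bound)

Fix an outcome of the draws, and let $\hat x_t$ be the virtual position at the end of time $t$. The triangle inequality and Lemmas A.3 and A.5 give

$$\mathrm{cost}(\hat x_{1:T})\le115k(4k)^2W^*.$$

CSC plays $x_t=\mathbb E\hat x_t$, and the total cost is convex in the action sequence. By Lemma A.7,

$$\mathrm{cost}(x_{1:T})\le\mathbb E\,\mathrm{cost}(\hat x_{1:T})\le115\cdot16\cdot174\,k^{9/2}\,\mathrm{cost}(y_{1:T}).$$

Taking the infimum over comparators proves the first bound.

For CSC-T, put $q=\lfloor\log_2T\rfloor+1$. By Lemma A.4 with $b=2$, its tree is $q$-shallow and the walk crosses each edge at most twice. Each time also lies in at most $q$ of the intervals $(\mathrm{par}_2(t),t]$. Choosing $y_t$ at every visit to node $t$ gives

$$W^*\le\sum_tf_t(y_t)+2qL.$$

Lemma A.3 now yields the ratio $230kq^3$. ∎

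### A.4 Proofs of Proposition 4.2 and the Corollaries

We use a standard representation of randomized algorithms. For a metric space with starting point $p_0$, let $X$ consist of the finitely supported signed measures of total mass zero, with the transport norm. Identify a distribution $\mu$ with $\mu-\delta_{p_0}\in X$. Distance in $X$ is then earth mover's distance. By following optimal couplings, an online sequence of distributions can be realized by a randomized algorithm with the same expected movement.

**Proof of Proposition 4.2.** Replacing a randomized algorithm by its mean does not increase its cost, so it suffices to consider deterministic algorithms.

For part 1, we use the hypercube instance of [14, 15]. The predictions are the standard basis vectors. At time $t\le k$, require coordinate $t$ to equal whichever of $\pm1$ is farther from its current value. Later hitting costs are zero. The algorithm pays at least $k$. The comparator pays $1$ by moving immediately to the final sign vector.

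For part 2, Bubeck, Coester and Rabani [13] prove that there are metric spaces in which chasing sets of at most $k$ points has randomized competitive ratio $\Omega(k^2)$. In the corresponding transport space, take the points of each request as the predictions. Let $f_t$ be zero on their convex hull and infinite elsewhere. Then LIN is at most the offline cost of chasing the sets. Any SOCO algorithm of finite cost yields a randomized set-chasing algorithm with the same expected cost, so the lower bound transfers. ∎

**Proof of Corollary 4.3.** Run CSC with the convex Lipschitz hitting costs

$$\tilde f_t(y)=\inf_{x\in X}\{f_t(x)+2\|x-y\|\},$$

and call its actions $w_t$. Play a point $x_t$ with

$$f_t(x_t)+2\|x_t-w_t\|\le2\tilde f_t(w_t).$$

Such a point exists when the right side is positive. When it is zero, lower semicontinuity shows that $x_t=w_t$ works. By the triangle inequality, $\mathrm{cost}(x_{1:T})$ is at most twice the cost of $w_{1:T}$ under $\tilde f$.

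Let $y_t\in E_t$ be nearest to $x_t^*$. Its cost under $\tilde f$ is at most $\mathrm{cost}(x^*_{1:T})+4\sum_t\mathrm{dist}(x_t^*,E_t)$. Theorem 4.1 completes the proof. ∎

**Proof of Corollary 4.4.** For part 1, let $E_t$ be the linear span of the domain of the request. Its dimension is at most $k+1$, and $\mathrm{LIN}=\mathrm{OPT}$.

For part 2, use the transport space. Let $f_t$ be the expected task cost on probability distributions and infinity elsewhere. Every mixture of the recommended distributions lies in $E_t$, so Theorem 4.1 applies. ∎
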